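\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\J}{\mathcal J}

\begin{document}

\title{A short proof of the Ley--Swan information inequality,\\
with corrected constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two differentiable densities on nested intervals, Ley and Swan bounded
integral probability metrics in terms of the generalized Fisher information
distance, provided that the solutions of the Stein equation for one density
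are test functions for the other. We prove their inequality by integrating
once by parts against the truncated likelihood ratio. No Stein operator is
needed, and the proviso disappears when the two supports agree. We also show
that their bound on the constant for power exponential targets is false as
stated. The optimal bound, valid for all differentiable log-concave targets,
has a short proof and tells exactly for which parameters the published one
holds.
\end{abstract}

\section{Introduction}

Stein's method \cite{S72,St86,CGS11} grew out of the observation that a
standard Gaussian variable $Z$ satisfies
\begin{equation}\label{eq:stein}
  \E[f'(Z)]=\E[Zf(Z)]
\end{equation}
for all sufficiently regular $f$. The density approach \cite{SDHR04} carries
this integration by parts over to other targets $p$. Ley and Swan \cite{LS13}
used it to compare $p$ with a second density $q$ through their scores. Their
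main theorem \cite[Theorem 3.1]{LS13} states that, for nested supports and
under a condition on the solutions of the Stein equation,
\begin{equation}\label{eq:intro}
  \sup_{l\in\mathcal H}\big|\E_q[l(X)]-\E_p[l(X)]\big|
  \le \kappa_{\mathcal H}\,
  \sqrt{\E_q\bigg[\Big(\frac{p'(X)}{p(X)}-\frac{q'(X)}{q(X)}\Big)^2\bigg]},
\end{equation}
where $\kappa_{\mathcal H}$ is the supremum of the $L^2(q)$ norms of these
solutions.

The proof in \cite{LS13} attaches an operator and a class of test functions
to each density, computes the difference of the two operators, and applies it
to functions lying in both classes. The comparisons in \cite{LRS17a,LRS17b}
follow the same plan; see also \cite{ES22}. The shortest version we know is
that of \cite[Theorem 3.1]{LRS17b}, which is written in terms of the
likelihood ratio $q/p$. There too, membership in the second class is a
hypothesis, and a separate proposition is devoted to checking it.

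We keep the product rule that underlies these arguments, but apply it directly
to $\min(q/p,n)$. Since this function is bounded, the boundary terms at the
ends of the support of $p$ vanish automatically. The operators, the classes
and the factorization are then unnecessary. What remains is a proof of a few
lines, which gives \eqref{eq:intro} under weaker hypotheses than those of
\cite{LS13}.

The longest proof in \cite{LS13} is that of Theorem 4.1 there, a bound on the
constant for the targets $ce^{-d|x|^\alpha}$, $\alpha\ge1$. That theorem cannot
be proved as stated: it fails for the standard exponential and the standard
Gaussian. We prove it for exactly those targets for which it is true, by
computing the optimal constant.

Our sections run parallel to those of \cite{LS13}, whose results we quote with
the numbering of the arXiv version. Section~\ref{sec:density} fixes the
notation and, for completeness, reproves the characterization behind the
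density approach. Section~\ref{sec:main} contains the proof of
\eqref{eq:intro}. Section~\ref{sec:constants} treats the constants, and
Section~\ref{sec:applications} specializes to some classical distances.

\section{The density approach}\label{sec:density}

Denote by $\mathcal G$ the set of probability densities $p$ on $\R$ such that
$S_p=\{p>0\}$ is an interval and $p$ is differentiable on the interior of
$S_p$. This interior is always written $(a,b)$, with
$-\infty\le a<b\le\infty$. We let $P$ be the distribution function of $p$, and
put $\bar P=1-P$ and $\E_p[l]=\int lp$.

We use the fundamental theorem of calculus in the following form
\cite[Theorem 7.21]{Ru87}:
\begin{quote}
(FTC) If $g$ is differentiable at every point of $[x,y]$ and $g'$ is Lebesgue
integrable there, then $g(y)-g(x)=\int_x^y g'$.
\end{quote}

\begin{definition}[\cite{LS13}]
For $p\in\mathcal G$, the class $\mathcal F(p)$ consists of the functions $f$
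such that $fp$ is differentiable on $(a,b)$ and tends to $0$ at $a$ and at
$b$. For such $f$, set $\mathcal T_pf=(fp)'/p$ on $(a,b)$ and
$\mathcal T_pf=0$ elsewhere.
\end{definition}

The next statement is \cite[Theorem 2.1]{LS13}, with two points made explicit:
the integral must exist, and nothing is claimed at $a$ and $b$, where the
values of a density in $\mathcal G$ are unconstrained.

\begin{theorem}\label{thm:char}
Let $p\in\mathcal G$, let $q$ be a probability density, and put
$Q=\int_a^bq$. Then $\E_q[\mathcal T_pf]=0$ for every $f\in\mathcal F(p)$ with
$\E_q|\mathcal T_pf|<\infty$ if, and only if, $q=Qp$ almost everywhere on
$(a,b)$. If $q\in\mathcal G$, this equality then holds everywhere on $(a,b)$.
\end{theorem}

\begin{proof}
With $g=fp$ and $w=q/p$ we have $\E_q[\mathcal T_pf]=\int_a^bg'w$. If $w=Q$
a.e., this is zero by (FTC). Conversely, note that $w$ is locally integrable
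on $(a,b)$. Fix $v\in C_c(a,b)$ with $\int v=1$, and put $C=\int vw$. For any
$u\in C_c(a,b)$, the function $u-(\int u)v$ has a compactly supported
primitive $g$. Then $g/p\in\mathcal F(p)$, so
\[
  0=\int_a^b g'w=\int_a^b u\,(w-C).
\]
Hence $q=Cp$ a.e.\ on $(a,b)$, and integration gives $C=Q$. If
$q\in\mathcal G$, the interval $S_q$ misses $(a,b)$ when $Q=0$ and contains it
when $Q>0$. In both cases $q$ is continuous on $(a,b)$.
\end{proof}

This is the textbook proof of du Bois-Reymond's lemma.
Theorem~\ref{thm:char} is not used in the sequel.

\section{The generalized Fisher information distance}\label{sec:main}

For a standard Gaussian target, bounds on the $L^1$ and uniform distances in
terms of Fisher information go back to Shimizu \cite{Sh75}; see also
\cite[Lemma 1.6]{JB04}. To treat a general target, take $p,q\in\mathcal G$
with $S_q\subseteq S_p$, and let $(s,t)\subseteq(a,b)$ be the interior of
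$S_q$. Following \cite{LS13}, define
\[
  r=\frac{p'}{p}-\frac{q'}{q}\quad\text{on }(s,t),
  \qquad \J(p,q)=\E_q[r^2].
\]
To each $p$-integrable function $l$ associate
\begin{equation}\label{eq:fl}
  f_l(x)=\frac1{p(x)}\int_a^x(l-\E_p[l])\,p
        =-\frac1{p(x)}\int_x^b(l-\E_p[l])\,p,\qquad a<x<b.
\end{equation}
Finally, for a class $\mathcal H$ of functions integrable under both $p$ and
$q$, set
\[
  d_{\mathcal H}(p,q)=\sup_{l\in\mathcal H}\big|\E_q[l]-\E_p[l]\big|,
  \qquad
  \kappa_{\mathcal H}=\sup_{l\in\mathcal H}\sqrt{\E_q[f_l^2]}.
\]

\begin{theorem}\label{thm:main}
Let $p,q,\mathcal H$ be as above, with $\J(p,q)<\infty$. Assume that, for
every $l\in\mathcal H$,
\begin{equation}\label{eq:B}
  f_l\,q\to0\quad\text{at each endpoint of $(s,t)$ that lies in $(a,b)$};
\end{equation}
this condition is empty when $S_q=S_p$. Then
$|\E_q[l]-\E_p[l]|\le\E_q|f_l\,r|$ for all $l\in\mathcal H$, and
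\begin{equation}\label{eq:main}
  d_{\mathcal H}(p,q)\le\kappa_{\mathcal H}\sqrt{\J(p,q)}.
\end{equation}
\end{theorem}

\begin{proof}
On $(s,t)$ put $F=f_l\,p$, $w=q/p$ and $w_n=\min(w,n)$. The derivative
$w'=-rq/p$ is locally integrable because $\E_q|r|<\infty$. By (FTC), $w$ is
locally absolutely continuous. Hence so is $w_n$, and $|w_n'|\le|w'|$ a.e.

The product $Fw_n$ tends to $0$ at $s$ and at $t$. At an endpoint equal to $a$
or $b$ this holds because $F\to0$ and $w_n\le n$, and at any other endpoint
because $|Fw_n|\le|f_l\,q|$. We may assume that $\E_q|f_l\,r|<\infty$, and
integration by parts then gives
\begin{equation}\label{eq:ibp}
  \bigg|\int_s^t(l-\E_p[l])\,p\,w_n\bigg|
  =\bigg|\int_s^tF\,w_n'\bigg|
  \le\int_s^t|F\,w'|=\E_q|f_l\,r|.
\end{equation}
Since $pw_n\uparrow q$, the left side tends to $|\E_q[l]-\E_p[l]|$ by
dominated convergence. The Cauchy--Schwarz inequality yields \eqref{eq:main}.
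\end{proof}

\begin{remark}\label{rem:full}
Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{LS13}, with the same
constant. The hypothesis there is that, for each $l\in\mathcal H$, some
$f\in\mathcal F(p)\cap\mathcal F(q)$ solves $\mathcal T_pf=l-\E_p[l]$ on
$S_p$. By (FTC) such an $f$ equals $f_l$ on $(a,b)$, and $f\in\mathcal F(q)$
implies \eqref{eq:B}. If $\J(p,q)=\infty$, then \eqref{eq:main} is trivial
unless $\kappa_{\mathcal H}=0$. In that case every $f_l$ vanishes on $(s,t)$,
so $l=\E_p[l]$ a.e.\ on $(s,t)$ and $d_{\mathcal H}(p,q)=0$. Thus
\eqref{eq:main} holds in all cases, even with the convention
$0\cdot\infty=0$.
\end{remark}

\begin{remark}
Condition \eqref{eq:B} cannot be dropped: the uniform densities on $(0,1)$ and
$(0,1/2)$ are distinct and have $\J=0$. For equal supports, on the other hand,
nothing has to be checked. In particular $q$ may be unbounded, and $l$ may
have jumps, in which case the Stein equation has no everywhere differentiable
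solution.
\end{remark}

\begin{remark}
Under the hypotheses of \cite{LS13} the truncation can be omitted, and the
integration by parts in \eqref{eq:ibp} is then the Stein-type identity of
\cite[Lemma 3.2]{LS13}. For a fixed $n$, \eqref{eq:ibp} is a covariance
inequality of the kind that Saumard and Wellner \cite[Remark 2.1]{SW19} obtain
from Hoeffding's formula. What we add is the observation that applying it to
$w_n$ gives the whole theorem and removes the need to verify that
$f_l\in\mathcal F(q)$.
\end{remark}

\section{Bounding the constants}\label{sec:constants}

Consider the targets
\begin{equation}\label{eq:power}
  p(x)=ce^{-d|x|^\alpha}\mathbb I_S(x),\qquad \alpha\ge1,\quad d>0,
\end{equation}
where $S$ is $\R$ or a half-line with endpoint $0$. For bounded $h$ with
$\E_p[h]=0$, the bounded solution of the Stein equation is the function $f_h$
of \eqref{eq:fl}. It is asserted in \cite[Theorem 4.1]{LS13} that, for all
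such $h$ and all $q\in\mathcal G$ with $S_q=S$,
\begin{equation}\label{eq:claim}
  \sqrt{\E_q[f_h^2]}\le2^{-1/\alpha}\|h\|_\infty .
\end{equation}

\begin{example}\label{ex:false}
Let $p=q$ be the standard exponential density, so that $\alpha=d=1$, and let
$h(x)=(2e^{-x}-1)\mathbb I_S(x)$. Then $\E_p[h]=0$, $\|h\|_\infty=1$ and
$f_h(x)=1-e^{-x}$. Therefore
\[
  \E_q[f_h^2]=\int_0^1u^2\,du=\frac13>\frac14,
\]
and \eqref{eq:claim} fails.
\end{example}

The faulty step in \cite{LS13} is the use of Jensen's inequality in the form
$(\int g)^2\le\int g^2$ for Lebesgue measure on a half-line. To obtain the
right constant we need only that the densities \eqref{eq:power} are
log-concave. For any log-concave $p$, any $x\le y$ and any $u\ge0$,
\[
  p(x-u)\,p(y)\le p(x)\,p(y-u),\qquad p(x)\,p(y+u)\le p(x+u)\,p(y).
\]
Integrating over $u\ge0$ gives the familiar fact that, on $(a,b)$,
\begin{equation}\label{eq:mono}
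  P/p\ \text{ is nondecreasing}\qquad\text{and}\qquad
  \bar P/p\ \text{ is nonincreasing}.
\end{equation}

\begin{theorem}\label{thm:const}
Let $p\in\mathcal G$ be log-concave with median $m$. For every
$q\in\mathcal G$ with $S_q=S_p$ and every bounded Borel $h$ with $\E_p[h]=0$,
\begin{equation}\label{eq:const}
  \sqrt{\E_q[f_h^2]}\le\|f_h\|_\infty\le\frac{\|h\|_\infty}{2p(m)}.
\end{equation}
For each such $p$, no smaller constant than $1/(2p(m))$ bounds the left side
for all $q$ and $h$.
\end{theorem}

\begin{proof}
The two expressions in \eqref{eq:fl} give
$|f_h|\le\|h\|_\infty\min(P,\bar P)/p$. By \eqref{eq:mono}, the function
$\min(P,\bar P)/p$ is largest at $m$, where it equals $1/(2p(m))$. This proves
\eqref{eq:const}.

For $h(x)=\operatorname{sign}(m-x)$, the function $f_h$ is bounded and
continuous, with $f_h(m)=1/(2p(m))$. If $q$ is the
$\mathcal N(m,\varepsilon^2)$ density conditioned on $S_p$, then
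$\E_q[f_h^2]\to f_h(m)^2$ as $\varepsilon\to0$. (To use continuous $h$ only,
take $h=\max\{-1,\min\{1,k(1-2P)\}\}$, which has mean zero, and let
$k\to\infty$ after $\varepsilon\to0$.)
\end{proof}

\begin{corollary}\label{cor:range}
Let $p\in\mathcal G$ be of the form \eqref{eq:power}, with median $m$. Then
\eqref{eq:claim} holds for all admissible $h$ and $q$ if, and only if,
$2p(m)\ge2^{1/\alpha}$.
\end{corollary}

\begin{example}
For $S=\R$ we have $1/(2p(m))=\Gamma(1+1/\alpha)\,d^{-1/\alpha}$, so the
condition reads $d\ge2\,\Gamma(1+1/\alpha)^\alpha$. For the standard Gaussian,
the optimal constant is thus the classical $\sqrt{\pi/2}$ and not $1/\sqrt2$.
For the exponential density of rate $d$ it is $1/d$, and the condition reads
$d\ge2$.
\end{example}

The uniform bound in \eqref{eq:const} is not new. The number $2p(m)$ is the
isoperimetric constant of a log-concave law on the line \cite{Bo99}, and
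bounds on Stein solutions in terms of the median appear in \cite{Do15}. Sharp
factors for power exponential targets are studied in \cite{RS26,Ei26}.
Theorem~\ref{thm:const} shows that averaging over an arbitrary $q$ cannot
improve on the uniform bound.

\section{Applications}\label{sec:applications}

Taking for $\mathcal H$ the indicators of lower half-lines gives the
Kolmogorov distance $d_{\rm Kol}$. Taking the indicators of Borel sets gives
the total variation distance $d_{\rm TV}=\frac12\int|p-q|$. The following
result replaces \cite[Corollary 5.1]{LS13}, and puts no growth condition on
$q$.

\begin{corollary}\label{cor:dist}
Let $p\in\mathcal G$ be log-concave with median $m$, and let $q\in\mathcal G$
satisfy $S_q=S_p$. Put $K_p=\sup_{(a,b)}P\bar P/p$. Then $K_p\le1/(2p(m))$,
and
\begin{gather}
  d_{\rm Kol}(p,q)\le d_{\rm TV}(p,q)\le K_p\sqrt{\J(p,q)},\label{eq:tv}\\
  \sup_{a<y<b}|p(y)-q(y)|\le\sqrt{\J(p,q)}.\label{eq:sup}
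\end{gather}
\end{corollary}

\begin{proof}
The bound on $K_p$ follows from $P\bar P\le\min(P,\bar P)$ and
\eqref{eq:mono}. Splitting $\E_p[l]$ at $x$ in \eqref{eq:fl}, we get
\begin{equation}\label{eq:split}
  p(x)f_l(x)=\bar P(x)\int_a^xlp-P(x)\int_x^blp.
\end{equation}
If $0\le l\le1$, the right side is a difference of two numbers in
$[0,P(x)\bar P(x)]$. Thus $|f_l|\le K_p$, and Theorem~\ref{thm:main} gives
\eqref{eq:tv}. Inequality \eqref{eq:sup} is proved in the Appendix.
\end{proof}

The estimate $|f_l|\le P\bar P/p$ used here is well known; see for instance
\cite{ES22,RS26}.

\begin{example}
Let $p$ and $q$ be exponential with rates $1$ and $\lambda\in(0,1)$. Then
$K_p=1$ and $\sqrt{\J(p,q)}=1-\lambda=p(0^+)-q(0^+)$, so \eqref{eq:sup} is an
equality. Moreover, as $\lambda\to0$,
\[
  d_{\rm Kol}(p,q)\ge e^{-\sqrt\lambda}-e^{-1/\sqrt\lambda}\longrightarrow1.
\]
Hence $K_p$ is optimal in \eqref{eq:tv} for this target.
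\end{example}

In \cite[Corollary 5.1]{LS13}, the total variation, Kolmogorov and $L^1$
bounds are stated with $2^{-1/\alpha}$ in place of $K_p$. The example shows
that they are false in general. They do hold when $K_p\le2^{-1/\alpha}$, in
particular throughout the range of Corollary~\ref{cor:range}; we do not
determine their exact range of validity. The Wasserstein bound in the same
corollary has an infinite constant, because $S$ is unbounded.

We end with the standard Gaussian density $\phi$ and its distribution function
$\Phi$. Let $Z_1,Z_2$ be independent with density $\phi$. The classical
comparison of a square with its inscribed disc gives
\begin{align*}
  1-4\Phi(x)\bar\Phi(x)&=\mathrm P\big(\max(|Z_1|,|Z_2|)\le|x|\big)\\
  &\ge\mathrm P\big(Z_1^2+Z_2^2\le x^2\big)=1-e^{-x^2/2},
\end{align*}
with equality at $x=0$. Thus $K_\phi=\sqrt{2\pi}/4<1/\sqrt2$. The total
variation, Kolmogorov and $L^1$ bounds of \cite[Corollary 5.1]{LS13} therefore
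remain true for the standard Gaussian, although \eqref{eq:claim} does not. For
this particular target, Pinsker's inequality and the logarithmic Sobolev
inequality \cite{Gr75} give the smaller constant $1/2$ in \eqref{eq:tv}.

\appendix

\section{The supremum norm}

We prove \eqref{eq:sup}. Let $x,y\in(a,b)$. By \eqref{eq:mono},
\begin{align*}
  \bar P(x)\,p(y)&\le\bar P(y)\,p(x)\le p(x)\qquad\text{if }y\le x,\\
  P(x)\,p(y)&\le P(y)\,p(x)\le p(x)\qquad\text{if }y\ge x.
\end{align*}
Inserting these bounds in \eqref{eq:split} gives
$\|f_l\|_\infty\le\int_a^b|l|$. Theorem~\ref{thm:main}, applied to
$l=\varepsilon^{-1}\mathbb I_{[y,y+\varepsilon]}$, then yields
\[
  \bigg|\frac1\varepsilon\int_y^{y+\varepsilon}(q-p)\bigg|\le\sqrt{\J(p,q)}.
\]
Since $p$ and $q$ are continuous at $y$, letting $\varepsilon\to0$ completes
the proof.

\end{document}
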